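\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TS}{\mathsf{TS}}
\newcommand{\Goal}{\mathsf{Goal}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Pb}{\mathsf{Problem}}
\newcommand{\src}{\mathsf{in}}
\newcommand{\snk}{\mathsf{out}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\cash}{\mathsf{cash}}
\newcommand{\erase}{\mathsf{erase}}
\newcommand{\slope}{\mathrm{sl}}
\newcommand{\one}{\mathbf 1}

\title{Multi-weighted Reachability in Markov Decision Processes\\ Cannot Be Approximated}
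\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite, fully observable Markov decision processes with several integer weights of arbitrary sign. The objective is to reach a target with all accumulated weights nonnegative. Exact threshold questions are known to be undecidable, and we show that approximation is impossible as well. For a fixed process, with $141$ weight functions given as input, it is undecidable whether the optimal probability equals $1$ or is at most $5/6$. With more weights, $5/6$ can be replaced by any positive constant. Consequently, neither the cartography of Bouyer, Gonz\'alez, Markey and Randour nor the Pareto curve can be approximated to arbitrary precision when there are $141$ percentile constraints. The proof turns a word accepted by a probabilistic automaton into a small negative drift for the logarithm of the radius of a planar random walk.
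\end{abstract}

\section{Introduction}

\paragraph{Approximation in multi-constrained synthesis.}
A controller for a stochastic system usually has several requirements to meet at once. Starting from the charging of electric vehicles, Bouyer, Gonz\'alez, Markey and Randour~\cite{BGMR18} study such a combination in Markov decision processes (MDPs). A target must be reached surely, one accumulated weight must be large enough with probability at least $1-\varepsilon$, and another must be small in expectation. The feasible values of $\varepsilon$ form an interval, which describes the \emph{cartography} of the problem.

Instead of deciding a given $\varepsilon$, they enclose the left end of this interval between two sequences of finite-horizon optima. They prove that the sequences have the same limit if all cycles are positive for one of the two weights. They leave arbitrary cycles open, and suggest adding weights and approximating the Pareto-optimal solutions. This raises a basic question. Is a condition on cycles only a limitation of that particular scheme, so that a better algorithm would approximate the cartography of every multi-weighted MDP?

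\paragraph{Accumulated weights in MDPs.}
Earlier results do not answer this question.
\begin{itemize}
\item With one integer weight, probability-one reachability under a weight bound is decidable~\cite{BBD18}, and quantitative threshold problems are Positivity-hard~\cite{PB24}. This hardness is compatible with approximation: optimal termination probabilities of one-counter MDPs can be computed to any precision~\cite{BBEK13}.
\item With four integer weights, percentile queries for the truncated sum are undecidable, as shown by Randour, Raskin and Sankur~\cite{RRS17}. This is the closest earlier result. It concerns exact probability thresholds and gives no gap between positive and negative instances.
\item Qualitative reachability is undecidable for MDPs induced by vector addition systems~\cite{ACMSS16}. There a transition is disabled whenever it would make a counter negative.
\item Approximation is known to be impossible under partial observation~\cite{MHC03}, with recursion~\cite{EY15}, and with counters that can be tested for zero~\cite{BKKNK14}.
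\end{itemize}
A multi-weighted MDP has none of the features in the last two items. The controller sees everything, the weights never affect the available transitions, and they are inspected only once, at the target.

\paragraph{Our contributions.}
We prove that approximation is nevertheless impossible. For a fixed MDP with $141$ integer weights given as input, one cannot decide whether the optimal probability of reaching the target with all weights nonnegative is $1$ or at most $5/6$ (Theorem~\ref{thm:main}). With $141n$ weights the bound becomes $(5/6)^n$. It follows that, with $141$ percentile constraints and arbitrary cycles, the cartography and the Pareto curve cannot be approximated to arbitrary precision (Corollary~\ref{cor:carto}). Moreover, no computable horizon suffices for near-optimal play. We make no claim about small numbers of weights.

Two known ideas underlie the proof. Condon and Lipton~\cite{CL89} obtain a gap for probabilistic automata by repeating a computation until a tiny advantage becomes decisive. The recurrence of a zero-drift walk is sensitive to the covariance of its steps, and can be studied with logarithmic Lyapunov functions~\cite{Lam60,PPS13,GMMW16}. We use this sensitivity both to reward correct computations and to penalize incorrect ones, arbitrarily often, without testing any weight.

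\section{Preliminary definitions}

\subsection{The model and its payoffs}

We follow~\cite{BGMR18}. A \emph{$k$-weighted MDP} $\M$ has a finite set of states, an initial state and an absorbing target $\Goal$. Each state has finitely many actions, each action is a rational distribution over states, and $w_1,\dots,w_k$ assign rational weights to pairs of states. Strategies may use memory and randomization. A strategy $\sigma$ induces a probability measure $\PP_\sigma$ on infinite paths.

The \emph{truncated sum} $\TS_i$ is the total $w_i$-weight collected up to the first visit to $\Goal$, and is $+\infty$ if there is no such visit. Let $\Win$ be the event that $\Goal$ is reached and $\TS_i\ge0$ for all $i\le k$. We put
\[
\val(\M)=\sup_\sigma\PP_\sigma(\Win).
\]
We describe MDPs by their effect on \emph{counters}, which start at $0$, may become negative, and are never tested. Inserting an intermediate state for each outcome of each action turns such a description into the format above.

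\subsection{Probabilistic automata}

An \emph{instance} is a pair $A_0,A_1$ of rational column-stochastic $20\times20$ matrices. It is \emph{positive} if some word $i_1\dots i_m\in\{0,1\}^*$ is \emph{accepted}, that is,
\[
\mathbf e_1^{\mathsf T}A_{i_m}\cdots A_{i_1}\mathbf e_2>1/20,
\]
and \emph{negative} otherwise. It is undecidable whether an instance is positive. This is the theorem of Hirvensalo~\cite{Hir07}, in the $20$-state form proved in~\cite[Theorem~6]{Rot24}.

\subsection{Random walks}\label{sec:walks}

For an integer $N$ and $z=(X,Y)\ne0$, the \emph{slope} of $z$ is $\slope(z)=NY/X$, with $|\slope(z)|=\infty$ if $X=0$. We use three standard facts about the simple random walk on $\ZZ^2$; see~\cite{Spi76,LL10}. The first is the one-dimensional hitting estimate. The other two follow from Donsker's theorem.
\begin{itemize}
\item[(W1)] Let $g$ be a nonzero integer linear form and $a\in g(\ZZ^2)$. Started at $0$, the walk avoids the line $g=a$ for $t$ steps with probability at most $C_g(|a|+1)/\sqrt t$.
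\item[(W2)] If $N$ is large enough, the following holds for all large $r$. Started at radius $r$, the walk leaves $\{|\slope|\le15\}$ before its radius leaves $(r/2,2r)$, with probability at least $1-2^{-13}$.
\item[(W3)] There is $c>0$ such that, started at any large radius $r$, the walk makes two full turns around the origin before its radius leaves $(3r/4,5r/4)$, with probability at least $c$.
\end{itemize}
We fix once and for all an $N\ge30$ satisfying (W2).

\section{The problem}

Consider an MDP with weights $w_1,\dots,w_{k+1}$ and rational bounds $\nu_1,\dots,\nu_{k+1}$. A solution to $\Pb(\varepsilon)$ is a strategy $\sigma$ such that:
\begin{enumerate}
\item every outcome of $\sigma$ reaches $\Goal$;
\item $\PP_\sigma(\TS_i\ge\nu_i)\ge1-\varepsilon$ for each $i\le k$;
\item $\EE_\sigma(\TS_{k+1})<\nu_{k+1}$.
\end{enumerate}
The case $k=1$ is the problem of~\cite{BGMR18}. We write $\gamma$ for the infimum of those $\varepsilon$ for which a solution exists. Our results on $\gamma$ follow from a theorem about the value.

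\begin{theorem}\label{thm:main}
There is a fixed finite MDP on which one can compute, from any instance, $141$ integer weight functions such that the resulting weighted MDP $\M$ satisfies
\[
\val(\M)=1\ \text{ if the instance is positive},\qquad
\val(\M)\le5/6\ \text{ if it is negative}.
\]
\end{theorem}

\paragraph{Idea of the proof.}
The controller picks a large $R$ and must bring a planar random walk $z$ from radius $R$ to the origin within about $R^4$ steps. For the simple walk, $\log|z|$ has no drift, so this fails with constant probability. Any fixed negative drift per change of scale, however small, makes the success probability tend to $1$ as $R\to\infty$.

We offer a special step that gives such a drift in exchange for a credit. The credit is earned by running the automaton on an accepted word. The main difficulty is to make every other way of earning it cost more drift than it buys, although all actions are available at all times.

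\section{Construction of the MDP}

\subsection{A network for the automaton}

The network has nodes $\src$ and $\snk$ of dimension $1$, a node $o$ of dimension $2$, and nodes $h,a_0,a_0',a_1,a_1'$ of dimension $20$. Each of its nine edges carries a matrix:
\[
\src\xrightarrow{\ \mathbf e_2\ }h,\qquad
h\xrightarrow{\ A_i\ }a_i\xrightarrow{\ I\ }a_i'\xrightarrow{\ I\ }h\quad(i=0,1),\qquad
h\xrightarrow{\ Q\ }o\xrightarrow{\ (19/20,\,-1/20)\ }\snk .
\]
Here $Q$ maps a vector to its first coordinate and the sum of the others. All matrices except the last are column-stochastic. A path from $\src$ to $\snk$ spells a word, and the product of its matrices is the acceptance probability of that word minus $1/20$.

A \emph{data vector} $x\in\RR^{105}$ consists of a block $x_v$ for every node $v$ and one more coordinate $\lambda$. For data vectors and their blocks, $|\cdot|$ is the $\ell_1$-norm. We define twelve \emph{stations}. Each station $b$ has a coordinate subspace $E_b$ and finitely many \emph{moves}, which are vectors in $E_b$.
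\begin{itemize}
\item Each edge $u\xrightarrow{M}v$ is a station, with coordinates $x_u,x_v,\lambda$. A \emph{conversion} subtracts a unit vector $\mathbf e_i$ from $x_u$ and adds $M\mathbf e_i$ to $x_v$. A \emph{scrap} subtracts a unit vector from $x_u$ or $x_v$ and adds $1$ to $\lambda$.
\item The station $\start$ has the coordinate $x_\src$. Its moves add $1$ or $-1$.
\item The station $\cash$ has the coordinate $x_\snk$. Its move subtracts $1$.
\item The station $\erase$ has the coordinate $\lambda$. Its move subtracts $1$.
\end{itemize}
The intention is that station $b$ is used only while $x\in E_b$. Scrapping and erasing will allow the controller to abandon a computation. The next lemma certifies that, for a negative instance, intended use earns nothing.

\begin{lemma}\label{lem:cert}
For a negative instance there is a $3$-Lipschitz function $\Gamma\colon\RR^{105}\to\RR$ with $\Gamma(0)=0$ such that, for every station $b$, every $x\in E_b$ and every move $\delta$ of $b$,
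\[
\Gamma(x+\delta)\le\Gamma(x)-\one_{b=\cash}.
\]
\end{lemma}

\begin{proof}
Put $\varphi_\src=0$. For $v\ne\src$, let $\varphi_v$ be the supremum of the linear forms given by the paths from $v$ to $\snk$; in particular $\varphi_\snk$ is the identity. These forms have coefficients in $[-1,1]$. Splitting a vector into positive and negative parts, put $\psi_v(t)=\varphi_v(t^+)-\varphi_v(t^-)$. Then $\psi_v$ is odd and $1$-Lipschitz, and it is linear for $v\in\{o,\snk\}$. For every edge $u\xrightarrow{M}v$, every vector $n\ge0$ and every $t$,
\begin{equation}\label{eq:psi}
|Mn|\le|n|,\qquad \psi_v(Mn)\le\psi_u(n),\qquad \psi_u(t-n)\le\psi_u(t)+|Mn|.
\end{equation}
For the last edge, the second and third inequalities follow from linearity. For the other edges, the third follows from $|Mn|=|n|$. The second follows from the definition of $\varphi_u$, or from negativity of the instance if $u=\src$.

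Let $N_v$ be the subspace with coordinates $x_v,\lambda$. On $N_v$ define
\[
\Gamma(x)=\operatorname{median}\bigl(-|x_v^-|,\ \psi_v(x_v)-\lambda,\ |x_v^+|\bigr).
\]
This function is odd. It vanishes on the $\lambda$-axis, so the definitions for different nodes agree. It also vanishes on $E_\start$ and equals $x_\snk$ on $E_\cash$. This settles the three stations that are not edges.

Fix an edge $b$, say $u\xrightarrow{M}v$, and let $\mathcal K$ be the convex cone generated by its moves. We claim that
\begin{equation}\label{eq:star}
\Gamma(x')\le\Gamma(x)+3|x'-x-\mu|\qquad\text{for } x,x'\in N_u\cup N_v,\ \mu\in\mathcal K .
\end{equation}
Let $\mu$ consist of conversions $n\ge0$ and scraps $m_u,m_v\ge0$, and put $r=x'-x-\mu$. Then
\[
x'_u=x_u-n-m_u+r_u,\quad x'_v=x_v+Mn-m_v+r_v,\quad \lambda'=\lambda+|m_u|+|m_v|+r_\lambda .
\]
In the first three cases below, no argument of the median increases by more than $3|r|$.
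\begin{itemize}
\item $x\in N_u$ and $x'\in N_v$. Here $x_u=n+m_u-r_u$ and $x'_v=Mn-m_v+r_v$. Thus $|x_u^-|\le|r|$ and $|(x'_v)^+|\le|x_u^+|+2|r|$. By~\eqref{eq:psi}, $\psi_v(x'_v)\le\psi_u(x_u)+|m_u|+|m_v|+2|r|$.
\item $x,x'\in N_u$. Here $x'_u\le x_u+r_u$ coordinatewise, which handles the outer arguments. Also $Mn=m_v-r_v$, so~\eqref{eq:psi} gives $\psi_u(x'_u)\le\psi_u(x_u)+|m_u|+|m_v|+2|r|$.
\item $x,x'\in N_v$. Here $n+m_u=r_u$, so $x'_v$ is within $|r|$ of $x_v-m_v$.
\item $x\in N_v$ and $x'\in N_u$. Apply the first case to the pair $(-x',-x)$ and use oddness.
\end{itemize}
This proves~\eqref{eq:star}. For $x'\in E_b$, now set
\[
\Gamma(x')=\inf\{\Gamma(x)+3|x'-x-\mu| : x\in N_u\cup N_v,\ \mu\in\mathcal K\}.
\]
By~\eqref{eq:star}, this is finite and agrees with the previous definition. It is $3$-Lipschitz and does not increase along the moves of $b$.

The subspaces of two distinct edges meet in some $N_v$ or in the $\lambda$-axis, so $\Gamma$ is well defined on their union. Let $x$ and $x'$ lie in two such subspaces, and let $\pi$ project onto the intersection. Then $|x-x'|=|x-\pi x|+|\pi x-\pi x'|+|\pi x'-x'|$. Hence $\Gamma$ is $3$-Lipschitz on the union, and it extends to $\RR^{105}$ with the same constant~\cite{McS34}.
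\end{proof}

\subsection{The core}

The \emph{core} is a single state with many looping actions. We call the eleven stations other than $\erase$ \emph{pages}. The core has $136$ counters:
\begin{itemize}
\item the walk $z=(X,Y)$, and a counter $q_b$ for each page $b$;
\item three counters $s_j,p_{j,+},p_{j,-}$ for each of six \emph{gadgets} $j\in\{\pm1,\pm2,\pm3\}$;
\item a data vector $x$.
\end{itemize}
We call $y=(z,q,p,s)$ the \emph{position} and $\zeta=(y,x)$ the \emph{configuration}. For positions, $|\cdot|$ is the Euclidean norm. Put
\[
g_{j,\pm}(X,Y)=NY-(4j\pm1)X .
\]
These two forms vanish on the sides of the wedge $|\slope-4j|\le1$.

An action specifies a page $b$, a \emph{mode} for each gadget, and a data increment $\delta$. It draws a random step $\xi=(\xi_1,\xi_2)$, and adds $\xi$ to $z$, $\xi_2$ to $q_b$ and $\delta$ to $x$. The possible modes of gadget $j$ are:
\begin{itemize}
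\item \emph{off}: its counters do not change;
\item \emph{on}: an independent uniform $\pm1$ is added to $s_j$;
\item $(r,\iota)$, for $r\in\{+,-\}$ and $\iota\in\{-1,0,1\}$: we add $g_{j,r}(\xi)$ to $p_{j,r}$ and $\iota\xi_1$ to $s_j$.
\end{itemize}
The core contains exactly the actions that satisfy one of these conditions:
\begin{enumerate}
\item $\delta=0$;
\item $\delta$ is a move of the page $b$, and some gadget with $|j|\le2$ is on;
\item $\delta$ is the move of $\erase$, the page $b$ is an edge, and some gadget with $|j|=3$ is on.
\end{enumerate}
An action is \emph{cashing} if $\delta$ is the move of $\cash$. For a cashing action, $\xi$ takes each value $(\pm1,0)$ with probability $(1+\theta)/4$ and each value $(0,\pm1)$ with probability $(1-\theta)/4$. For all other actions, $\xi$ is uniform on these four vectors. The rational $\theta>0$ is an absolute constant, fixed in Lemma~\ref{lem:sub}.

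\begin{remark}
Gadget $j$ acts as a permit for its wedge. Switching it on puts noise in $s_j$, which can be removed cheaply only from the two sides of the wedge. From inside this narrow wedge, the walk very rarely approaches the origin before meeting a side. From outside, that risk is much larger. Similarly, pages can be changed cheaply only on the axis $Y=0$.
\end{remark}

\subsection{The complete MDP}\label{sec:wrap}

We add four counters $B,T,S,S'$ and an absolute constant $R_0$, fixed in Section~\ref{sec:final}. A play has four stages, and the controller decides when to leave each of them.
\begin{enumerate}
\item First $R_0$ is added to $X$ and $B$. Then a loop adds $1$ to both. The stage thus ends with $X=B=R$ for some $R\ge R_0$.
\item The core is played, and each of its actions also adds $1$ to $T$.
\item A loop subtracts $1$ from $T$ and adds a uniform $\pm1$ to $S$.
\item The controller commits to one of the numbers $1$ and $-1$. A loop adds this number to $S$ and a uniform $\pm1$ to $S'$. Leaving this loop leads to $\Goal$.
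\end{enumerate}
The weights are the $136$ core counters, $T$, $S$, minus the sum of these $138$ counters, and $B\pm S'$. This makes $141$ weights, which we multiply by a common denominator. A play that reaches $\Goal$ is winning exactly when $\zeta=0$, $T=S=0$ and $|S'|\le R$. Only the weights of $\M$ depend on the instance.

\section{Analysis of the core}

A configuration is \emph{clean} if all its counters except $X$ are zero. Its \emph{radius} is $|X|$.

\subsection{When no word is accepted}

In this subsection the instance is negative. The letters $c,C$ denote positive constants that may change from line to line. All constants depend only on $N$. We shall build a submartingale that stays within a constant of the logarithm of the size of the configuration.

\begin{lemma}\label{lem:wedge}
For every nondegenerate closed interval $J\subseteq[-15,15]$ there is a smooth function $k_J\ge0$ on $\RR^2\setminus\{0\}$, homogeneous of degree $-2$, that vanishes exactly where $\slope\in J$ and satisfies $\Delta k_J\ge c_Jk_J/|z|^2$ for some $c_J>0$.
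\end{lemma}

\begin{proof}
Take angles modulo $\pi$. As $N\ge30$, the directions with $\slope\notin J$ form an open arc of length $L>\pi/2$. Take a concentric arc of length $L'\in(\pi/2,L)$. Let $h_0$ be one arch of a sine on that arc and zero elsewhere. Then $h_0''\ge-(\pi/L')^2h_0$ as distributions. Convolve $h_0$ with a smooth nonnegative kernel that is positive exactly on the centred open interval of length $L-L'$. The result $h$ satisfies the same inequality. Take $k_J=h/|z|^2$, whose Laplacian is $(h''+4h)/|z|^4$.
\end{proof}

For a small $\alpha_0>0$, define the \emph{size} of a configuration by
\[
\|\zeta\|^2=|z|^2+\alpha_0\bigl(|q|^2+|p|^2+|s|^2+|x|\bigr).
\]
We write $\zeta'$ for the random successor of $\zeta$ under an action.

\begin{lemma}\label{lem:outer}
If $\alpha_0$ is small enough, then $\EE\log\|\zeta'\|\ge\log\|\zeta\|$ for every action, whenever $\|\zeta\|$ is large and $|z|\le\|\zeta\|/10$.
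\end{lemma}

\begin{proof}
Let $D=\|\zeta'\|^2-\|\zeta\|^2$. The increments of the position are centred, $|\xi|=1$ and $|\delta|\le2$. Hence $\EE D\ge1-2\alpha_0\ge1/2$. Also $|D|\le2|z|+C\sqrt{\alpha_0}\|\zeta\|+C\le\|\zeta\|/3$. The inequality $\log(1+t)\ge t-t^2$, valid for $|t|\le1/2$, gives
$\EE\log(1+D/\|\zeta\|^2)\ge(\frac12-\frac19)/\|\zeta\|^2$.
\end{proof}

Fix such an $\alpha_0$. It remains to treat the zone $Z=\{\zeta\ne0:\|\zeta\|\le1000|z|\}$, where $|y|\le C|z|$ and $|x|\le C|z|^2$.

For an action $a$, let $L_a$ be the second-order operator of its position increment when $\xi$ is uniform. Thus $L_a$ is one quarter of the Laplacian with respect to $\xi$, plus $\frac12\partial^2/\partial s_j^2$ for each gadget $j$ that is on. We use sums of two kinds of terms, in which $H$ is smooth on $\{z\ne0\}$. Each term has a \emph{rate} $r_a$, which we extend linearly to sums.
\begin{itemize}
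\item A term $H(y)$, with $H$ homogeneous of degree $0$, has rate $|z|^2L_aH$.
\item A term $F(x)H(y)$, with $H$ homogeneous of degree $-2$, $F$ Lipschitz and $F(0)=0$, has rate
$|z|^2\bigl(F(x)L_aH+(F(x+\delta)-F(x))H\bigr)$.
\end{itemize}
Such a sum $\Phi$ and its rates are bounded on $Z$. Let $\one_a$ be $1$ if $a$ is cashing and $0$ otherwise. Taylor's formula gives, uniformly on $Z$ for large $|z|$,
\begin{equation}\label{eq:taylor}
\EE\Phi(\zeta')-\Phi(\zeta)=\frac{r_a\Phi+O(\theta)\one_a}{|z|^2}+O(|z|^{-3}).
\end{equation}
The same formula holds for $\log|z|$, with rate $0$.

\begin{lemma}\label{lem:rate}
There is such a sum $\Phi$, independent of $\theta$, with $r_a\Phi\ge c\one_a$ on $Z$ for every action $a$. The bound on $\Phi$ and the constants in~\eqref{eq:taylor} do not depend on the instance.
\end{lemma}

\begin{proof}
Fix an action $a$ with page $b$. We define four functions. The negative part of the rate of each will be absorbed by the preceding ones.

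\emph{Step 1: changing page or mode.}
Associate the form $g=Y$ with each counter $q_{b'}$, and the form $g=g_{j,r}$ with $p_{j,r}$. For such a counter $\ell$, put $\bar\ell=g(z)-\ell$ if $a$ adds $g(\xi)$ to $\ell$, and $\bar\ell=\ell$ otherwise. Thus $a$ leaves $\bar\ell$ unchanged. Summing over these counters, define
\[
\Phi_1=-\sum_\ell\frac{\ell\,(g(z)-\ell)}{|z|^2},\qquad
d_a=\sum_\ell\frac{\bar\ell^{\,2}}{|z|^2}.
\]
The contribution of $\ell$ to $\Phi_1$ equals $(\bar\ell^{\,2}-\bar\ell g(z))/|z|^2$. The function $g(z)/|z|^2$ is harmonic and $\Delta|z|^{-2}=4|z|^{-4}$. Therefore
\begin{equation}\label{eq:r1}
r_a\Phi_1=d_a .
\end{equation}

\emph{Step 2: using a gadget outside its wedge.}
Let $f_a=1$ if some gadget $j$ is on while $|\slope(z)-4j|\ge3/2$, and $f_a=0$ otherwise. Put $k_j=k_{[4j-5/4,\,4j+5/4]}$. Choose $\eta>0$ such that $g_{j,r}(z)^2\ge9\eta|z|^2$ on the support of $k_j$ for all $j,r$, and $Y^2\ge9\eta|z|^2$ wherever $|\slope|\ge2$. Let $\chi$ be a smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
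\[
\Phi_2=\sum_js_j^2\,k_j(z)\,\chi\Bigl(\frac{p_{j,+}^2+p_{j,-}^2}{\eta|z|^2}\Bigr).
\]
Suppose that $d_a<\eta$. If gadget $j$ is off or on, its cutoff equals $1$ near $y$. Since $k_j$ is subharmonic, the $j$th term has rate at least $0$ if the gadget is off, and at least $|z|^2k_j(z)$ if it is on. If the gadget has mode $(r,\iota)$, then either $z$ is outside the support of $k_j$, or $|p_{j,r}|>2\sqrt\eta\,|z|$. In both cases the term vanishes near $y$. So $r_a\Phi_2\ge cf_a$ when $d_a<\eta$. As rates are bounded, everywhere on $Z$ we have
\begin{equation}\label{eq:r2}
r_a\Phi_2\ge cf_a-Cd_a .
\end{equation}

\emph{Step 3: holding data that do not belong to the station.}
For a station $b'$, let $\pi_{b'}$ be the projection onto $E_{b'}$ and $F_{b'}(x)=|x-\pi_{b'}x|$. Put $k_*=k_{[-19/2,\,19/2]}$ and
\[
\Phi_3=\sum_{\text{pages }b'}F_{b'}(x)\frac{q_{b'}^2}{|z|^4}+F_\erase(x)k_*(z),\qquad
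n_a=\frac{F_b(x)+F_\erase(x)\one_{|\slope|\ge10}}{|z|^2}.
\]
For $b'\ne b$, the counter $q_{b'}$ is fixed, $|z|^{-4}$ is subharmonic, and $F_{b'}$ changes by at most $2$. These terms have total rate at least $-2d_a$.

The action does not change $F_b$, because $\delta\in E_b$. It moves $q_b$ together with $Y$, so the term for $b$ has rate
\[
\frac{F_b}{|z|^2}\Bigl(\frac12-\frac{4q_b(Y-q_b)}{|z|^2}\Bigr)\ \ge\ \frac{F_b}{4|z|^2}-Cd_a .
\]

In the last term, Lemma~\ref{lem:wedge} shows that $|z|^2F_\erase L_ak_*\ge cF_\erase\one_{|\slope|\ge10}/|z|^2$. The value of $F_\erase$ changes only if a gadget with $|j|\le2$ is on, and then $k_*(z)=0$ or $f_a=1$. Altogether,
\begin{equation}\label{eq:r3}
r_a\Phi_3\ge cn_a-C(d_a+f_a).
\end{equation}

\emph{Step 4: paying for cashing actions.}
The function $K=(X^2-Y^2)/|z|^4$ is harmonic, and $|z|^2K\ge3/5$ where $|\slope|\le15$. Let $\omega_1$ be smooth, equal to $1$ on $[5/2,19/2]$ and supported in $[2,10]$. Let $\omega_2$ be smooth, equal to $1$ on $[21/2,27/2]$ and supported in $[10,14]$. Put $\chi_\erase=\omega_2(|\slope|)$ and, for each page $b'$,
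\[
\chi_{b'}=\omega_1(|\slope|)\,\chi\Bigl(\frac{(Y-q_{b'})^2+\sum_{b''\ne b'}q_{b''}^2}{\eta|z|^2}\Bigr).
\]
With $\Gamma$ from Lemma~\ref{lem:cert}, define
\[
\Phi_4=-K(z)\Bigl(\Gamma(x)+\sum_{\text{stations }b'}\chi_{b'}(y)\bigl(\Gamma(\pi_{b'}x)-\Gamma(x)\bigr)\Bigr).
\]
Suppose that $d_a<\eta$ and $f_a=0$. Then $\chi_b=\omega_1(|\slope|)$ near $y$. For every other page $b'$, we have $\chi_{b'}=0$ near $y$, since $|\slope|\ge2$ implies $|Y-q_{b'}|>2\sqrt\eta\,|z|$.

If $\delta=0$, the term $-K\Gamma(x)$ has rate $0$. Since $|\Gamma(\pi_{b'}x)-\Gamma(x)|\le3F_{b'}(x)$, the terms for $b$ and $\erase$ have total rate at least $-Cn_a$.

Otherwise $\delta$ is a move of a station $b'\in\{b,\erase\}$. A corresponding gadget is on and $f_a=0$. So near $y$, the function $\chi_{b'}$ equals $1$ and the other eleven vanish. There $\Phi_4=-K\,\Gamma(\pi_{b'}x)$, and Lemma~\ref{lem:cert} gives
\[
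r_a\Phi_4=|z|^2K\bigl(\Gamma(\pi_{b'}x)-\Gamma(\pi_{b'}x+\delta)\bigr)\ge\tfrac35\one_a .
\]
Using boundedness of the rates again, everywhere on $Z$ we obtain
\begin{equation}\label{eq:r4}
r_a\Phi_4\ge\tfrac35\one_a-C(d_a+f_a+n_a).
\end{equation}

By \eqref{eq:r1}--\eqref{eq:r4}, the sum $\Phi=\Phi_1+\alpha_2\Phi_2+\alpha_3\Phi_3+\alpha_4\Phi_4$ has the required property if $\alpha_2,\alpha_3,\alpha_4>0$ are chosen small, in this order. The instance enters the estimates only through the Lipschitz constant $3$ and the bound $|\delta|\le2$.
\end{proof}

\begin{lemma}\label{lem:sub}
There are absolute constants $\theta>0$ and $n_0$ with the following property. For every negative instance there is a function $U$ such that $\bigl|U(\zeta)-\log\|\zeta\|\bigr|\le C$ when $\|\zeta\|\ge n_0/2$, and $\EE U(\zeta')\ge U(\zeta)$ for every action when $\|\zeta\|\ge n_0$.
\end{lemma}

\begin{proof}
Choose $\alpha_1>0$ with $|\alpha_1\Phi|\le1/2$ on $Z$. By~\eqref{eq:taylor} and Lemma~\ref{lem:rate}, if $\theta$ is small then the expected increment of $\log|z|+\alpha_1\Phi$ on $Z$ is at least $-C|z|^{-3}$. The expected increment of $1/|z|$ is $(\frac14+O(\theta))|z|^{-3}+O(|z|^{-4})$. We fix a small rational $\theta$ and then a large $C_1$. For $\zeta\in Z$ of large size, the function
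\[
U_0=\log|z|+\alpha_1\Phi+C_1/|z|
\]
has nonnegative expected increment and is within $1$ of $\log|z|$.

Put $U_1=\log(\|\zeta\|/100)$. Let $U=\max(U_0,U_1)$ on $Z$ and $U=U_1$ elsewhere. Take $\zeta$ of large size. If $U(\zeta)=U_1(\zeta)$, then $|z|\le\|\zeta\|/10$, and we conclude from Lemma~\ref{lem:outer} and $U\ge U_1$. Otherwise $U(\zeta)=U_0(\zeta)$ and $|z|\ge\|\zeta\|/300$. All successors then lie in $Z$, where $U\ge U_0$.
\end{proof}

\begin{proposition}\label{prop:no}
For a negative instance, every strategy started in a clean configuration of large radius $R$ reaches $\zeta=0$ within $R^5$ steps with probability at most $4/5+C/\log R$.
\end{proposition}

\begin{proof}
Stop when the size first drops below $n_0$, or after $R^5$ steps. Let $P$ be the probability of the first alternative. At the stopping time, $U\le C$ in the first case. In the second case $U\le5\log R+C$, because increments are bounded. Optional stopping gives $\log R-C\le5(1-P)\log R+C$.
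\end{proof}

\subsection{When some word is accepted}

Fix an accepted word and the corresponding path from $\src$ to $\snk$. Constants may now depend on the instance and on this word. We use a small parameter $\kappa>0$, and the radius $R$ is always large in terms of $\kappa$. Only constants written $C_\kappa$ depend on $\kappa$, and none depends on $R$.

\subsubsection{An episode}

An \emph{episode} leads from a clean configuration of radius $R$ to another clean configuration. It tries to visit the page $\start$, then the edges of the path in order, and then $\cash$. Choose an integer $m\in[\kappa^2R^2/2,\kappa^2R^2]$ that clears the denominators of all partial products along the path.

A \emph{batch} is a sequence of consecutive moves made with one gadget on. Every page has a \emph{main batch}. In $\start$ it raises $x_\src$ to $m$. In an edge $u\to v$ it converts all of $x_u$. In $\cash$ it reduces $x_\snk$ to zero. There are also \emph{abort batches}. The page $\start$ has one, which undoes its main batch. An edge has two: the first scraps all of $x_v$, and the second erases $\lambda$. Every batch has at most $m$ steps. The cashing batch has at least $cm$ steps, because the word is accepted.

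To \emph{wait} means to play $\delta=0$ in the current page. In each page the controller proceeds as follows. The sign of the gadget used is always that of the current slope.
\begin{enumerate}
\item Wait until $|\slope|\ge4$, and perform the main batch with gadget $\pm1$.
\item If the page is not $\cash$, wait for the first of two events.
\begin{itemize}
\item $Y=0$ and all gadgets are at rest. Then go on to the next page.
\item $|\slope|\ge8$. Then perform the first abort batch with gadget $\pm2$. If there is a second one, wait until $|\slope|\ge12$ and perform it with gadget $\pm3$.
\end{itemize}
\item After cashing or aborting, wait until $Y=0$ and all gadgets are at rest. This ends the episode.
\end{enumerate}
A gadget \emph{at rest} is off and has all its counters zero. After serving in a batch, gadget $j$ returns to rest in three stages, which run in parallel with the procedure above.
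\begin{itemize}
\item \emph{Hold.} Stay off until $|\slope-4j|\ge1$. Let $r$ be the sign of $\slope-4j$ and $\iota$ the sign of $s_jX$ at that time.
\item \emph{Discharge.} Use mode $(r,\iota)$ until $s_j=0$.
\item \emph{Return.} Use mode $(r,0)$ until $p_{j,r}=0$.
\end{itemize}
Each batch finds its gadget at rest. Pages change only when $Y=0$, so $q_b=Y$ for the current page and the other page counters are zero.

The \emph{exposed period} lasts from the beginning of the episode until its last batch is over and no gadget is holding. An \emph{accident} occurs if, during this period,
\begin{enumerate}
\item[(a)] $|z|$ leaves $[\kappa^{1/2}R,\kappa^{-1/2}R]$, or
\item[(b)] within one batch, $z$ or the counter $s_j$ of the gadget in use moves by more than $\kappa^{3/4}R$.
\end{enumerate}
At the first accident the controller drops the rules above. It immediately completes whatever remains of the main and abort batches of the current page, with any permitted gadget on. This leaves $x=0$. It then brings each $s_j$ to zero in mode $(+,1)$, then each $p_{j,r}$ to zero in mode $(r,0)$, one counter at a time. Finally it waits for $Y=0$.

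In every case the episode ends in a clean configuration. We write $\tau$ for its duration and $R'$ for its final radius.

\subsubsection{Estimates for an episode}

\begin{lemma}\label{lem:phases}
Let $D\ge1$, and consider a bounded number of consecutive phases of play. Suppose that each phase either lasts at most $D^2$ steps, or uses no cashing action and ends at the latest when a designated counter reaches zero. In the second case, suppose that this counter is $Y$, or $p_{j,r}$ in a mode $(r,\iota)$, or $s_j$ in a fixed mode $(r,\pm1)$, and that its absolute value is at most $D$ before the first phase. Then for $t\ge1$, with probability at least $1-Ct^{-c}$, the total duration is at most $tD^2$ and no position counter moves by more than $tD$.
\end{lemma}

\begin{proof}
Position counters are martingales with bounded increments. By Kolmogorov's inequality, none of them moves by more than $tD$ during the first $tD^2$ steps, except with probability $C/t$. A phase that begins by that time then has its designated counter within $2tD$ of zero. By (W1) it ends within $t^4D^2$ further steps, except with probability $C/t$. Repeat this argument once per phase, and rename $t$.
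\end{proof}

\begin{lemma}\label{lem:est}
For all small $\kappa$, and all $R$ that are large in terms of $\kappa$, an episode has these properties.
\begin{enumerate}
\item[(i)] An accident has probability at most $C\kappa^3$. Given the history up to the accident, the expectation of $\log\max(R'/R,1)$ is at most $C\log(1/\kappa)$.
\item[(ii)] For $t\ge1$, both $\PP(\tau>tR^2)$ and $\PP(R'>tR)$ are at most $C_\kappa t^{-c}$.
\item[(iii)] For $1/R\le t\le1$, the probability that there is no accident and $|z|\le tR$ at some time is at most $C_\kappa t^c$.
\item[(iv)] With probability at least $c$, the cashing batch is completed before any accident, and $|z|\le CR$ throughout that batch.
\end{enumerate}
\end{lemma}

\begin{proof}
Before an accident, a batch changes the slope by $O(\kappa^{1/4})$. So it stays inside the wedge of its gadget, and $|\slope|\le14$ throughout the exposed period. A discharge starts with $|g_{j,r}(z)|\le C$, $|s_j|\le\kappa^{3/4}R$ and $|X|\ge\frac34\kappa^{1/2}R$. During it, $|X|-|s_j|$ is constant. Hence
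\begin{equation}\label{eq:cover}
|X|\ge|s_j|+\tfrac12\kappa^{1/2}R\qquad\text{while gadget $j$ discharges.}
\end{equation}
In particular, at the first accident or at the end of the exposed period, whichever comes first, all position counters are at most $D=C\kappa^{-1/2}R$ in absolute value.

(i) The number of batches is bounded, and each has at most $\kappa^2R^2$ steps. By Azuma's inequality, (b) has probability at most $C\exp(-c\kappa^{-1/2})$. Both before and after the cashing batch, $z$ is a simple random walk. If (a) occurs first, then in one of these two stretches the radius changes by a factor of at least $\kappa^{-1/4}/2$ while $|\slope|\le15$. This requires $\frac14\log_2(1/\kappa)-C$ successive failures of the event in (W2), which has probability at most $C\kappa^3$. The second assertion follows from Lemma~\ref{lem:phases}, applied to the play after the accident.

(ii) The process $|z|^2$ minus elapsed time is a martingale. So the exposed period, stopped at an accident, has expected length at most $D^2$. Cut the rest of the episode whenever a batch ends or a gadget finishes zeroing a counter. This gives a bounded number of phases to which Lemma~\ref{lem:phases} applies.

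(iii) Suppose that there has been no accident and that $|z|=\varrho<\kappa^{1/2}R/2$. The exposed period is over, and by~\eqref{eq:cover} no gadget is discharging. Each gadget that is not at rest is waiting for $g_{j,r}(z)$ to return to an earlier value, which is bounded by $C$.

During the first of the two turns in (W3), the walk crosses all these lines. By (W1), it hits each line exactly within $\sqrt\varrho$ steps of first crossing it, except with probability $O(\varrho^{-1/4})$. It meets $Y=0$ later, during the second turn. So, when $\varrho$ exceeds a constant, the episode ends before the radius halves with probability at least $c$. Iterating over successive halvings proves the claim.

(iv) Suppose that a page is entered at a radius comparable to $R$. By (W2), with probability at least $1/2$ the walk reaches $|\slope|\ge4$ while its radius stays within a factor $2$. The batch causes an accident with probability tending to $0$ with $\kappa$. If the page is $\cash$, we are done.

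Otherwise, by Donsker's theorem, with probability at least $c$ the walk next reaches $|\slope|\le3$ before $|\slope|\ge5$, with its radius staying within another factor $2$. Apply Lemma~\ref{lem:phases} with $\kappa^{3/4}R$ in place of $D$ and with $t=\kappa^{-1/4}$. It shows that, with probability $1-O(\kappa^c)$, the gadget returns to rest before $z$ moves by more than $2\kappa^{1/2}R$. By Donsker's theorem again, with probability at least $c$ the walk then reaches $Y=0$ before $|\slope|\ge8$, within another factor $2$. The next page is thus entered at a radius comparable to $R$. As the number of pages is fixed, the claim follows.
\end{proof}

The gain of an episode is of order $\kappa^2$, while the loss from accidents is of order $\kappa^3\log(1/\kappa)$. This is why an arbitrarily unlikely gain is enough.

\begin{lemma}\label{lem:contract}
There are $\kappa,\beta>0$, $\rho<1$ and $R_1$ such that $\EE\bigl((R')^\beta\bigr)\le\rho R^\beta$ for all $R\ge R_1$.
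\end{lemma}

\begin{proof}
Let $V(z)=\log|z|-1/|z|$. Its expected increment under a uniform step is $-\frac14|z|^{-3}+O(|z|^{-4})$. Under a cashing step it is $-\frac\theta2(X^2-Y^2)/|z|^4+O(|z|^{-3})$. Choose $r_0\ge2$ such that, for $|z|>r_0$, the first quantity is negative, and the second is at most $-c/|z|^2$ when $|\slope|\le15$.

Let $\tau_0$ be the first time at which the episode ends, an accident occurs, or $|z|\le r_0$. Up to $\tau_0$, the process $V(z)$ is a supermartingale that is bounded below. On the event of Lemma~\ref{lem:est}(iv), its conditional expected decrements add up to at least $cm/R^2$. Fatou's lemma gives
\[
\EE V(z_{\tau_0})\le\log R-c\kappa^2 .
\]

Define $\Lambda=\log\max(R'/R,1)$ if there is an accident, and $\Lambda=\log(\max(R',1)/R)$ otherwise. Then $R'\le Re^\Lambda$. By (ii) and (iii), $|\Lambda|$ has an exponential tail, uniformly in $R$ for fixed $\kappa$. We bound the expectation of $\Lambda+\log R-V(z_{\tau_0})$ on three events.
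\begin{itemize}
\item There is an accident. It occurs at time $\tau_0$, and $|z_{\tau_0}|\ge\kappa^{1/2}R-1$. By (i), the contribution is at most $C\kappa^3\log(1/\kappa)$.
\item There is no accident and $|z_{\tau_0}|\le r_0$. By (iii), this has probability at most $C_\kappa R^{-c}$. By the Cauchy--Schwarz inequality, the contribution tends to $0$ as $R\to\infty$.
\item In the remaining case $\tau_0=\tau$, and the quantity equals $1/R'$. By (iii), its contribution also tends to $0$.
\end{itemize}
Thus $\EE\Lambda\le-c\kappa^2+C\kappa^3\log(1/\kappa)+o(1)$. Fix $\kappa$ small. Then $\EE\Lambda\le-c\kappa^2/2$ for all large $R$. The uniform exponential tail gives $\EE e^{\beta\Lambda}\le1+\beta\EE\Lambda+C_\kappa\beta^2$ for small $\beta>0$. For a suitable $\beta$, this is at most a constant $\rho<1$.
\end{proof}

\begin{proposition}\label{prop:yes}
For a positive instance, from a clean configuration of radius $R$, some strategy reaches $\zeta=0$ within $R^3$ steps with probability tending to $1$ as $R\to\infty$.
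\end{proposition}

\begin{proof}
Play episodes until one ends at a radius below $R_1$. Let $R^{(i)}$ be the radius after $i$ episodes. Until then, $\rho^{-i}(R^{(i)})^\beta$ is a supermartingale. So with probability tending to $1$, all these radii are at most $R^{1.1}$ and there are at most $(\log R)^2$ episodes. By Lemma~\ref{lem:est}(ii), an episode that starts at radius at most $R^{1.1}$ lasts more than $R^{2.5}$ steps with probability $O(R^{-c})$. Hence, with probability tending to $1$, the episodes take at most $R^3/2$ steps in total.

Now wait in any page, with all gadgets off, until $z=0$. At that time $\zeta=0$. The planar walk is recurrent and there are finitely many possible starting points. So this takes at most $R^3/2$ steps with probability tending to $1$.
\end{proof}

\section{Ineffectiveness of the cartography}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
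Take the MDP of Section~\ref{sec:wrap}. Suppose that the first stage selects $R$ and that the core is left with $\zeta=0$ after $t$ steps. To win, the controller must take the third loop exactly $t$ times and the fourth loop exactly $|S|$ times. Its optimal conditional probability of winning is therefore
\[
P(t,R)=\PP\bigl(\bigl|W'_{|W_t|}\bigr|\le R\bigr),
\]
where $W$ and $W'$ are independent simple random walks on $\ZZ$.

If $t\le R^3$, the second moment of $W'_{|W_t|}$ is $\EE|W_t|\le R^{3/2}$. Hence $P(t,R)\ge1-R^{-1/2}$. For a positive instance, Proposition~\ref{prop:yes} and $R\to\infty$ give $\val(\M)=1$.

If $t\ge R^5$, we use twice the bound $\PP(|W_n|\le a)\le C(a+1)/\sqrt n$:
\[
P(t,R)\le\PP(|W_t|\le R^{9/4})+\sup_{n>R^{9/4}}\PP(|W'_n|\le R)\le CR^{-1/8}.
\]
For a negative instance, Proposition~\ref{prop:no} now bounds the winning probability, given $R$, by
\[
4/5+C/\log R+CR^{-1/8}.
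\]
The constants are absolute. We fix $R_0$ so that this bound is at most $5/6$ for all $R\ge R_0$.
\end{proof}

\begin{corollary}\label{cor:gap}
For every $n\ge1$, it is undecidable whether an MDP with $141n$ integer weights has value $1$ or value at most $(5/6)^n$, given that one of the two holds. Moreover, no computable function assigns to each MDP with $141$ weights a horizon within which some strategy wins with probability at least $\val(\M)-1/10$.
\end{corollary}

\begin{proof}
Run $n$ copies of the MDP one after another, on disjoint sets of weights. The value of the composition is the $n$th power of the original value. For the second statement, the optimal winning probability within a given horizon is computable by backward induction. With the stated horizon, it would be at least $9/10$ for positive instances and at most $5/6$ for negative ones.
\end{proof}

Call a vector \emph{achievable} if it equals $(\PP_\sigma(\TS_i\ge\nu_i))_{i\le k}$ for some strategy $\sigma$ that satisfies conditions 1 and 3 of $\Pb(\varepsilon)$.

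\begin{corollary}\label{cor:carto}
For $k=141$, it is undecidable whether $\gamma=0$ or $\gamma\ge1/846$, given that one of the two holds. In particular, no algorithm does any of the following on all inputs with $k=141$ for which $\Pb(1)$ has a solution:
\begin{enumerate}
\item compute $\gamma$ up to an error of $1/2000$;
\item enumerate rational lower bounds that converge to $\gamma$;
\item compute a finite set of rational vectors whose downward closure is within Hausdorff distance $1/2000$, in the maximum norm, of the downward closure of the achievable vectors.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the MDP of Theorem~\ref{thm:main}, with $\nu_1=\dots=\nu_{141}=0$. Add a weight that is identically zero, with bound $\nu_{142}=1$.

Suppose that the instance is positive, and let $\varepsilon>0$. Some strategy wins within a finite horizon with probability at least $1-\varepsilon$. After that horizon, let it leave every stage as soon as possible. It then reaches $\Goal$ surely and solves $\Pb(\varepsilon)$. Thus $\gamma=0$.

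Suppose that the instance is negative. By the union bound, a solution to $\Pb(\varepsilon)$ wins with probability at least $1-141\varepsilon$. This is at most $5/6$, so $\varepsilon\ge1/846$.

An algorithm as in item 1 would separate the two cases. So would one as in item 3, by considering the distance to $(1,\dots,1)$. An algorithm as in item 2 would make the negative instances recursively enumerable. The positive instances are recursively enumerable too, so this is impossible.
\end{proof}

\section{Conclusion}

Optimal probabilities for multi-weighted reachability cannot be approximated, even though the process is finite and fully observable and its weights are inspected only at the target. For the programme of~\cite{BGMR18}, this means that with sufficiently many weights, some restriction on the MDP is necessary for \emph{any} effective converging scheme. Our instances lie outside both cycle conditions of that paper: the percentile weights include ones with cycles of both signs, and the cost weight is zero.

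We have not tried to reduce the number $141$. The least number of weights for which the value is not computable remains to be determined.

\end{document}
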